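\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\np}{\ensuremath{\mathsf{NP}}}
\newcommand{\p}{\ensuremath{\mathsf{P}}}
\newcommand{\prob}{\ensuremath{\mathcal P}}
\newcommand{\rp}[1]{\textup{RP(#1)}}
\newcommand{\bil}[1]{\textup{B(#1)}}
\newcommand{\maxM}{\textup{\textsc{Max-M}}}
\newcommand{\maxBM}{\textup{\textsc{Max-BM}}}
\newcommand{\perM}{\textup{\textsc{Perfect-M}}}
\newcommand{\perBM}{\textup{\textsc{Perfect-BM}}}
\newcommand{\td}{\operatorname{td}_2}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\feas}{\mathcal F}

\title{Response problems can be easier than bilevel optimization:\\
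matchings in graphs without a grid minor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a partitioned-items bilevel problem, a leader chooses part of a solution and a follower completes it optimally. The associated response problem drops the leader's objective and only prescribes some of the follower's choices. Buchheim, Duer, Ley, Merkert, and Muluk asked whether this can move a problem to a lower level of the polynomial hierarchy. We show that it can, on every level. A natural example is perfect matching in series-parallel graphs, where the response problem is in \p{} and the bilevel problem is \np-complete.

Our main result locates the gap for maximum-weight and perfect matchings in graphs without an $r\times k$ grid minor, for large fixed~$k$. Both problems are polynomial for $r=1$ and \np-complete for $r\ge3$. For $r=2$ and bipartite graphs, the bilevel problem is \np-complete, but the response problem is solvable in quasi-polynomial time. Under the Exponential Time Hypothesis, quasi-polynomial time is also necessary: on bipartite graphs of 2-treedepth~$t$, the optimal running time for inputs of length~$N$ is $2^{(\log N)^{\Theta(t)}}$. The response problem is then neither in \p{} nor \np-hard. Without bipartiteness, it becomes \np-hard under quasi-polynomial reductions.
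\end{abstract}

\section{Introduction}

A bilevel optimization problem describes two decisions taken one after the other. The leader moves first, and she has to take into account that the follower will react optimally according to his own objective. Problems of this kind are \np-hard already when all constraints and objectives are linear~\cite{Jeroslow}. The leader faces two tasks at once. She must steer the follower towards a suitable reaction, and she must find the best of all ways of doing so. It is natural to ask which of the two tasks causes the hardness.

Partitioned-items problems provide a clean setting for this question. Each item of a combinatorial optimization problem belongs to one of the players, and their choices together must be feasible. Hardness has been established for assignments~\cite{GassnerKlinz,Fischer}, spanning trees~\cite{BHH}, knapsack~\cite{Caprara}, shortest paths~\cite{HenkeWulf}, and independent sets~\cite{Muluk}. For the related min-max regret and partial inverse problems, recent meta-theorems yield $\Sigma_2^\p$-hardness for many \np-hard underlying problems at once~\cite{GOW,PartialInverse}.

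The \emph{response problem} isolates the first task: the leader only has to obtain a reaction that contains all mandatory items and no forbidden item. It was considered for spanning trees by Buchheim, Henke, and Hommelsheim~\cite{BHH}. Buchheim, Duer, Ley, Merkert, and Muluk~\cite{Source} formulated it in general and classified it for matchings according to the numbers of mandatory, forbidden, and neutral edges. For spanning trees, matchings, and knapsack, the unrestricted response problem is as hard as the bilevel problem. The authors of~\cite{Source} therefore asked whether it can ever be complete for a lower level of the polynomial hierarchy. They also noted that bipartiteness made no difference in any of their cases.

In this paper, we answer their question. The two problems always belong to the same classes~$\Sigma_k^\p$, $k\ge1$, but for every~$k$ the response problem can be $\Delta_k^\p$-complete while the bilevel problem is $\Sigma_k^\p$-complete. We then show that a gap occurs for matchings themselves. For perfect matchings in series-parallel graphs, it is the gap between \p{} and \np-completeness. In bipartite graphs that exclude a ladder as a minor, the bilevel problem is \np-complete and the response problem takes quasi-polynomial time. We prove a corresponding lower bound under the Exponential Time Hypothesis (ETH), which states that \textsc{3-Sat} with $D$ variables cannot be solved in time~$2^{o(D)}$~\cite{ETH}. Thus, under ETH, the assignment problem gives rise to an infinite hierarchy of \np-intermediate response problems. Finally, we show that bipartiteness is essential for the algorithm.

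Our proofs use several known ideas. The structure of graphs without a ladder minor is due to Huynh, Joret, Micek, Seweryn, and Wollan~\cite{Ladder}. Running a parallel algorithm on inputs that depend on parameters goes back to Megiddo~\cite{Megiddo}, and Mulmuley~\cite{Mulmuley} counted the resulting sign patterns to bound parametric complexity. Quasi-polynomial bounds of a similar shape are known for parametric shortest paths~\cite{Gusfield,Carstensen,Barth}. The recursion in our lower bound follows the compute-and-uncompute pattern of Bennett~\cite{Bennett}. We work with disjunctions of difference constraints, which have been studied on graphs of bounded treewidth in~\cite{Difference}. The algorithms given there depend on the magnitude of the numbers, whereas our weights are encoded in binary.

Section~\ref{sec:general} contains the definitions and the results for general underlying problems. Section~\ref{sec:matching} treats matchings, and Section~\ref{sec:conclusion} gives an overview and open questions.

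\section{Response Problems and the Polynomial Hierarchy}\label{sec:general}

We use the notation of~\cite{Source}. An instance of a combinatorial optimization problem~\prob{} has a ground set~$I$ and an implicitly given feasible set $\feas\subseteq2^I$. The items are partitioned into the leader's set~$I_\ell$ and the follower's set~$I_f$, and the follower has weights $d\colon I_f\to\Q$. A \emph{response} to $X\subseteq I_\ell$ is a set $Y\subseteq I_f$ with $X\cup Y\in\feas$. It is \emph{optimal} if it maximizes $d(Y)$ among all responses to~$X$.

\medskip\noindent
\begin{tabular}{|lp{0.82\linewidth}}
\multicolumn{2}{@{}l}{\textsc{Partitioned-items Problem:} \bil{\prob}}\\[.5ex]
\textbf{Given:}& The above data, weights $c\colon I\to\Q$, and a threshold $\theta\in\Q$.\\
\textbf{Goal:}& Decide whether some $X\subseteq I_\ell$ has an optimal response $Y$ with $c(X\cup Y)\ge\theta$.
\end{tabular}

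\medskip\noindent
\begin{tabular}{|lp{0.82\linewidth}}
\multicolumn{2}{@{}l}{\textsc{Response Problem:} \rp{\prob}}\\[.5ex]
\textbf{Given:}& The above data and a partition of $I_f$ into \emph{mandatory} items~$I_1$, \emph{forbidden} items~$I_0$, and \emph{neutral} items~$I_*$.\\
\textbf{Goal:}& Decide whether some $X\subseteq I_\ell$ has an optimal response in the \emph{target set} $\mathcal Y=\{Y\mid I_1\subseteq Y\subseteq I_1\cup I_*\}$.
\end{tabular}

\medskip\noindent
This is the optimistic setting. The pessimistic setting is equivalent to it after a change of~$d$ alone~\cite{Source}. We first observe that only certain gaps between the two problems are possible.

\begin{proposition}\label{prop:levels}
For every \prob{} and $k\ge1$, the problem \rp{\prob} belongs to $\Sigma_k^\p$ if and only if \bil{\prob} does.
\end{proposition}
\begin{proof}
As noted in~\cite{Source}, \rp{\prob} is the special case of \bil{\prob} with $c=1$ on~$I_1$, $c=-1$ on~$I_0$, $c=0$ elsewhere, and $\theta=|I_1|$. Conversely, to solve \bil{\prob}, guess $X$ and~$Y$ with $c(X\cup Y)\ge\theta$. Give all items to the follower, make $X\cup Y$ mandatory, and forbid the rest. Extend $d$ by $K$ on~$X$ and by $-K$ on $I_\ell\setminus X$, where $K>\sum_{i\in I_f}|d(i)|$. This is a yes-instance of \rp{\prob} exactly if $Y$ is an optimal response to~$X$.
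\end{proof}

This leaves room for a gap between $\Delta_k^\p$ and~$\Sigma_k^\p$, and each of these gaps occurs.

\begin{theorem}\label{thm:levels}
For every $k\ge1$, there is a problem \prob{} such that \rp{\prob} is $\Delta_k^\p$-complete and \bil{\prob} is $\Sigma_k^\p$-complete.
\end{theorem}
\begin{proof}
An instance is given by a quantified Boolean formula $\Phi$ with a $\Pi_{k-1}$ prefix and $n$ free variables. Let $L$ consist of the $2n$ literals and one further element~$*$. Call $S\subseteq L$ \emph{good} if it contains $*$ and a literal of each variable, and it either contains two complementary literals or describes an assignment satisfying~$\Phi$. Supersets of good sets are good, and goodness can be tested in~$\Pi_{k-1}^\p$. Define
\[
I=L\times\{1,2\},\qquad \mathcal C=\{S\times\{1,2\}\mid S\text{ good}\},\qquad \feas=2^I\setminus\mathcal C.
\]
A \emph{subcube} is a family $\{A\mid A_1\subseteq A\subseteq A_2\}$. It meets $\mathcal C$ if and only if the largest $S$ with $S\times\{1,2\}\subseteq A_2$ is good and satisfies $A_1\subseteq S\times\{1,2\}$. No two members of $\mathcal C$ differ in just one item, so every subcube with at least two members meets~$\feas$. Hence we can decide in $\Delta_k^\p$ whether a subcube meets~$\mathcal C$ and whether it meets~$\feas$.

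Consider an instance of \rp{\prob}. If $I_f=\emptyset$, the answer is yes. Otherwise, let $\mathcal Y_0$ be the subcube of all maximizers of $d$ over~$2^{I_f}$. If some members of $\mathcal Y_0$ are responses to~$X$, these are the optimal responses. If not, then $\mathcal Y_0=\{Y_0\}$ and $X\cup Y_0\in\mathcal C$, and the optimal responses are the sets $Y_0\triangle\{i\}$ with $|d(i)|$ minimum. So the answer is yes exactly in the following two cases:
\begin{itemize}
\item[--] the subcube $\{X\cup Y\mid X\subseteq I_\ell,\ Y\in\mathcal Y_0\cap\mathcal Y\}$ meets $\feas$;
\item[--] $\mathcal Y_0=\{Y_0\}$, one of the above sets $Y_0\triangle\{i\}$ lies in $\mathcal Y$, and $\{X\cup Y_0\mid X\subseteq I_\ell\}$ meets $\mathcal C$.
\end{itemize}
Thus \rp{\prob} is in $\Delta_k^\p$, and \bil{\prob} is in $\Sigma_k^\p$ by Proposition~\ref{prop:levels}.

For the hardness of \bil{\prob}, let the follower control only $(*,2)$, with $d=1$ and $c=-(2n+2)$. Set $c=-1$ on all other items and $\theta=-(2n+1)$. The follower declines his item exactly if it would complete $X$ to a member of~$\mathcal C$. So the threshold can be reached if and only if there is a good set of size $n+1$, that is, if and only if $\Phi$ is satisfiable.

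To make \rp{\prob} hard for $\Delta_k^\p$, add one-item instances whose feasible set is $\{I\}$ or $\{\emptyset\}$, depending on whether a given word belongs to a fixed $\Delta_k^\p$-complete language.
\end{proof}

This problem is artificial, and for $k\ge2$ even its feasibility test needs an oracle. The rest of the paper deals with a natural problem.

\section{Matching Response Problems}\label{sec:matching}

From now on, the items are the edges of a graph $G=(V,E)$. The feasible sets are all matchings in \maxM{} and all perfect matchings in \perM. The restrictions to bipartite graphs are \maxBM{} and \perBM. Weights may have either sign, so we let the follower maximize in all cases. All resulting problems belong to \np. We write $n$ for the number of edges and $N$ for the encoding length. \emph{Quasi-polynomial} means $2^{(\log N)^{O(1)}}$, and \emph{series-parallel} means having no $K_4$ minor. Our main results are the following.

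\begin{theorem}\label{thm:sp}
On series-parallel graphs, \rp{\perM} is solvable in polynomial time, whereas \bil{\perBM} is \np-complete.
\end{theorem}

\begin{theorem}\label{thm:main}
Fix $r$ and $k$, and consider only graphs without the $r\times k$ grid as a minor. The following statements hold for maximum-weight matchings, and equally for perfect matchings.
\begin{enumerate}
\item[(a)] If $r=1$, then \bil{\maxM} and \rp{\maxM} are solvable in polynomial time.
\item[(b)] If $r=2$, then \rp{\maxBM} is solvable in quasi-polynomial time.
\item[(c)] If $r=2$ and $k$ is sufficiently large, then
\begin{itemize}
\item[--] \bil{\maxBM} is \np-complete,
\item[--] \rp{\maxBM} is neither in \p{} nor \np-hard, unless ETH fails, and
\item[--] \rp{\maxM} has no quasi-polynomial algorithm, unless all problems in \np{} have one.
\end{itemize}
\item[(d)] If $r\ge3$ and $k\ge12$, then \rp{\maxBM} and \bil{\maxBM} are \np-complete.
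\end{enumerate}
\end{theorem}

\paragraph{Ladders.}
The $2\times k$ grid is called a \emph{ladder}. The \emph{blocks} of a graph are its maximal 2-connected subgraphs, its bridges, and its isolated vertices. The \emph{2-treedepth} is zero for the graph without vertices, and otherwise
\[
\td(G)=\max_{B\text{ block of }G}\ \min_{z\in V(B)}\ \bigl(1+\td(B-z)\bigr).
\]
It is monotone under taking subgraphs, it drops by at most one when a vertex is deleted, and it is an upper bound on the treewidth. By \cite[Theorem~1 and Lemmas~7--9]{Ladder}, a class of graphs excludes some ladder as a minor if and only if its 2-treedepth is bounded.

Given this equivalence, Theorem~\ref{thm:sp} follows from Propositions~\ref{prop:sp} and~\ref{prop:Bhard}. In Theorem~\ref{thm:main}, part~(a) is Proposition~\ref{prop:path}, part~(b) is Theorem~\ref{thm:upper}, and part~(d) is Proposition~\ref{prop:RPhard}. Part~(c) combines part~(b) with Proposition~\ref{prop:Bhard} and Theorems~\ref{thm:lower} and~\ref{thm:nonbip}.

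\paragraph{Half-edges and decompositions.}
A \emph{half-edge} is an edge with only one end. Half-edges are ignored in the definitions of blocks, treewidth, and 2-treedepth. In our algorithms, we turn \maxM{} into a perfect matching problem by giving the follower a neutral half-edge of weight zero at every vertex. We may then assume that every vertex is incident to an edge.

For $F\subseteq E$, let $V(F)$ be the set of ends of edges in~$F$, and let $\partial F=V(F)\cap V(E\setminus F)$. A \emph{decomposition} is a rooted binary tree whose leaves are the edges. We identify each node with the set $F$ of edges below it, and the \emph{width} is the maximum of~$|\partial F|$. Series-parallel graphs have decompositions of width at most two~\cite{RS}. Graphs of bounded treewidth have binary tree decompositions of bounded width and depth $O(\log n)$~\cite{BH}. Assigning each edge to a bag, and arranging the edges of each bag in a balanced tree, gives a decomposition of bounded width and depth $O(\log n)$. In both cases, the decomposition can be computed in polynomial time.

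\subsection{Polynomial Cases}\label{sec:poly}

Let $F$ be a node of a decomposition. A \emph{partial solution} for $F$ consists of a matching $X\cup Y\subseteq F$ that covers $V(F)\setminus\partial F$, where $X\subseteq I_\ell$ and $Y\subseteq I_f$, and a set $W\subseteq\partial F\setminus V(X\cup Y)$ of vertices to be covered by leader's edges outside~$F$. Its \emph{state} is the triple $(V(X)\cap\partial F,\,V(Y)\cap\partial F,\,W)$. Its \emph{profile} assigns to each $T\subseteq\partial F$ the value
\[
g(T)=\max\bigl\{d(Y')-d(Y)\bigm| Y'\subseteq F\cap I_f\text{ a matching avoiding }V(X)\cup W,\ V(Y')\triangle V(Y)=T\bigr\},
\]
with $\max\emptyset=-\infty$. Clearly $g(\emptyset)\ge0$, and we call the partial solution \emph{admissible} if $g(\emptyset)=0$. At the root, this says that $Y$ is an optimal response to~$X$.

The partial solutions of an inner node arise by combining partial solutions of its two children. Their states determine whether they can be combined, and they determine the resulting state. Splitting $Y'$ between the children gives
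\begin{equation}\label{eq:profile}
g(T)=\max_{(T_1,T_2)}\ \bigl(g_1(T_1)+g_2(T_2)\bigr),
\end{equation}
where the range of $(T_1,T_2)$ depends only on $T$ and the states. For $T=\emptyset$, it contains $(\emptyset,\emptyset)$. So both parts of an admissible partial solution are admissible.

\begin{proposition}\label{prop:sp}
\rp{\perM} is solvable in polynomial time on series-parallel graphs.
\end{proposition}
\begin{proof}
Take a decomposition of width at most two. Consider only admissible partial solutions that contain all mandatory edges of $F$ and no forbidden edge. There are no half-edges, so $g(T)=-\infty$ whenever $|T|$ is odd. Hence two profiles can differ only in the entry $g(\partial F)$, and for each state that occurs there is a pointwise smallest profile. Since \eqref{eq:profile} is monotone, it arises by combining smallest profiles of the children. We can therefore compute these profiles from the leaves to the root, with a constant number of operations per node.
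\end{proof}

For the bilevel problem, this argument fails because a smaller profile may cost the leader more. It can be repaired if there are few profiles.

\begin{proposition}\label{prop:path}
For fixed $k$, \bil{\maxM} and \bil{\perM} are solvable in polynomial time on graphs without a path on $k$ vertices.
\end{proposition}
\begin{proof}
These graphs have bounded treewidth. Consider an admissible partial solution and a matching $Y'$ attaining $g(T)$. A component of $Y\triangle Y'$ without a vertex of $T$ contributes at most $g(\emptyset)=0$, so we may assume that there is no such component. Then $Y\triangle Y'$ has at most $k|T|$ edges. Hence only $n^{O(1)}$ profiles occur at each node. Using~\eqref{eq:profile}, we compute for each state and profile the largest value $c(X\cup Y)$ of an admissible partial solution.
\end{proof}

\subsection{\texorpdfstring{\np}{NP}-hard Cases}\label{sec:hard}

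By the next lemma, it suffices to prove all lower bounds for perfect matchings.

\begin{lemma}\label{lem:pendant}
Given an instance for \perM, add $K>|V|+\sum_{e\in I_f}|d(e)|$ to all follower's weights, and then attach a pendant follower's edge of weight $1$ to every vertex. A set $Y$ without pendant edges is an optimal response to $X$ for \maxM{} in the new graph if and only if it is an optimal response to $X$ for \perM{} in~$G$.
\end{lemma}
\begin{proof}
An optimal response without pendant edges leaves no vertex of $G$ uncovered, since otherwise a pendant edge could be added. If $X$ extends to a perfect matching of~$G$, then all such extensions have the same size. Every other response contains fewer edges of~$G$ and is worse by the choice of~$K$.
\end{proof}

We declare the pendant edges forbidden or, in the bilevel problem, give them a sufficiently negative leader's weight. They preserve bipartiteness, any bound $t\ge2$ on the 2-treedepth, and the absence of any 2-connected minor.

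A \emph{switching graph} is a graph $H$ with a perfect matching~$M_0$. Its other edges are called \emph{links}; they have rational lengths and may be parallel. Some disjoint pairs of links are designated as \emph{switches}. A \emph{setting} deletes exactly one link of each switch. It is \emph{safe} if no $M_0$-alternating cycle remains whose links have negative total length.

We turn $H$ into an instance $G(H)$ of \rp{\perM}. The edges of $M_0$ become mandatory, with weight zero. A link of length $\ell$ that is in no switch becomes a forbidden edge of weight~$-\ell$. For a switch $\{xy,x'y'\}$ with lengths $\ell$ and~$\ell'$, we replace the two links by paths $x\,a\,b\,y$ and $x'a'b'y'$. The edges $ab$ and $a'b'$ are neutral, and the other four are forbidden. We set $d(xa)=-\ell$ and $d(x'a')=-\ell'$, and the remaining four weights are zero. Finally, we add vertices $p,q$ and leader's edges $pa,pa',qb,qb'$. The six new vertices form the \emph{hexagon} of the switch. If $H$ is bipartite, we choose $x$ and $x'$ on the same side, so that $G(H)$ is bipartite as well.

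\begin{lemma}\label{lem:switch}
$G(H)$ is a yes-instance if and only if $H$ has a safe setting.
\end{lemma}
\begin{proof}
A perfect matching without forbidden edges consists of $M_0$ and, in each hexagon, either $\{pa,qb,a'b'\}$ or $\{pa',qb',ab\}$. In both cases, the leader's edges block one of the two links and leave the other one available as an alternating path. So these matchings correspond to the settings, and the follower's improving alternating cycles correspond to the negative alternating cycles of the setting.
\end{proof}

A \emph{difference system} is a set of constraints on real variables, each of which is an inequality $v-u\le\ell$ or a disjunction of two such inequalities. It defines a bipartite switching graph. Each variable $v$ gives an edge $v^-v^+\in M_0$, each occurrence of an inequality $v-u\le\ell$ gives a link $u^+v^-$ of length~$\ell$, and each disjunction gives a switch. A set of difference inequalities is solvable exactly if it has no negative cycle. Hence the system is solvable if and only if the associated instance of \rp{\perBM} is a yes-instance.

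We now reduce twice from the \np-complete problem \textsc{Partition}~\cite{GJ}: given positive integers $w_1,\dots,w_m$ with sum~$2\omega$, decide whether $w(J)=\omega$ for some index set~$J$.

\begin{proposition}\label{prop:Bhard}
\bil{\perBM} and \bil{\maxBM} are \np-complete on series-parallel graphs of 2-treedepth at most~$7$.
\end{proposition}
\begin{proof}
Start with the graph of the system $v_i-v_{i-1}\le w_i$ for $i=1,\dots,m$, and $v_0-v_m\le-\omega$. This graph is a cycle. For each~$i$, add a path $v_{i-1}^+\,a_i\,b_i\,v_i^-$ of follower's edges of weight zero, whose two outer edges count as forbidden, and a path $a_i\,p_i\,q_i\,b_i$ of leader's edges. The graph is bipartite and series-parallel. After deleting~$v_0^-$, all blocks have at most six vertices.

Set $c(a_ip_i)=-w_i$, $c=-\omega-1$ on forbidden edges, $c=0$ elsewhere, and $\theta=-\omega$. A perfect matching without forbidden edges is determined by the set $J$ of indices $i$ for which it contains $a_ip_i$ and~$q_ib_i$. It reaches the threshold exactly if $w(J)\le\omega$. The shortest alternating cycle available to the follower has length $w(J)-\omega$, so his response is optimal exactly if $w(J)\ge\omega$.
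\end{proof}

\begin{proposition}\label{prop:RPhard}
\rp{\perBM} and \rp{\maxBM} are \np-complete on graphs without a $3\times12$ grid minor.
\end{proposition}
\begin{proof}
Take variables $u_0,\dots,u_m$ and $v_0,\dots,v_m$, where we identify $u_0=v_0$ and $u_m=v_m$. For $i=1,\dots,m$, require
\[
u_i-u_{i-1}\le w_i,\qquad v_i-v_{i-1}\le w_i,\qquad (u_i-u_{i-1}\le0\ \text{ or }\ v_i-v_{i-1}\le0),
\]
and finally require $u_0-u_m\le-\omega$. This system is solvable exactly if some index set and its complement both have weight at least~$\omega$.

Without the edge of the last inequality, the graph has a path decomposition with bags of at most ten vertices in which consecutive bags share at most two vertices. It then has no 3-connected minor with eleven vertices. The $3\times6$ grid contracts to a wheel with eleven vertices, and the $3\times12$ grid contains two disjoint $3\times6$ grids. So the whole graph has no $3\times12$ grid minor.
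\end{proof}

\subsection{A Quasi-Polynomial Algorithm}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For fixed $t$, \rp{\maxBM} and \rp{\perBM} are solvable in time $2^{O(\log^tn)}N^{O(1)}$ on graphs of 2-treedepth at most~$t$.
\end{theorem}

We certify the follower's optimality by dual variables, and we show that few partial matchings account for all dual values that are possible on a small boundary. The proof follows the two operations in the definition of 2-treedepth. Joining blocks increases the number of matchings needed only polynomially. Adding a vertex raises it to a power $O(\log n)$.

A \emph{network} is a bipartite graph, possibly with half-edges, with bounds $\alpha_e,\beta_e\in\R\cup\{\pm\infty\}$ for all edges and a set $S$ of \emph{terminal} vertices. For $y\in\R^V$, let $y(e)$ be the sum of $y$ over the ends of~$e$. We say that $y$ \emph{fits} a matching $M$ if
\[
y(e)\le\beta_e\ \text{ for all }e\in M,\qquad y(e)\ge\alpha_e\ \text{ for all }e\notin M.
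\]
An instance of the response problem defines a network without terminals. We let $(\alpha_e,\beta_e)$ be $(-\infty,\infty)$ for leader's edges, $(d(e),d(e))$ for neutral edges, $(\infty,d(e))$ for mandatory edges, and $(d(e),-\infty)$ for forbidden edges.

\begin{lemma}\label{lem:dual}
The instance is a yes-instance if and only if some vector fits some perfect matching.
\end{lemma}
\begin{proof}
Let $y$ fit $X\cup Y$. The infinite bounds imply $Y\in\mathcal Y$. Every response $Y'$ to $X$ covers the same vertices as~$Y$, so
\[
d(Y'\setminus Y)\le\sum_{e\in Y'\setminus Y}y(e)=\sum_{e\in Y\setminus Y'}y(e)\le d(Y\setminus Y').
\]
Conversely, let $Y\in\mathcal Y$ be an optimal response to~$X$. The incidence matrix is totally unimodular. So linear programming duality gives a vector $y$ on $V\setminus V(X)$ with $y(e)\ge d(e)$ for all follower's edges in $G-V(X)$, with equality on~$Y$. Extend $y$ by sufficiently large values on~$V(X)$.
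\end{proof}

An \emph{$S$-matching} is a matching $M$ that covers all non-terminals. Its \emph{type} is the set $T=S\cap V(M)$. For vectors $z,y$ defined at least on~$S$, write $z\preceq_Ty$ if $z_v\le y_v$ for $v\in T$ and $z_v\ge y_v$ for $v\in S\setminus T$. The \emph{zone} of $M$ is
\[
Z(M)=\{z\in\R^S\mid z\preceq_Ty\text{ for some $y$ that fits }M\}.
\]
Let $U_T$ be the union of the zones of all $S$-matchings of type~$T$. A family of $S$-matchings is \emph{representative} if, for each~$T$, the zones of its members of type $T$ already cover~$U_T$.

Negate the coordinates on one side of the bipartition and add one coordinate that is constantly zero. Then all the above conditions are difference inequalities. We call a set defined by such inequalities a \emph{difference polyhedron}. Fourier--Motzkin elimination shows that projections of difference polyhedra are difference polyhedra. So every zone is a difference polyhedron with $O(|S|^2)$ inequalities. A non-empty zone contains a translated orthant and is therefore full-dimensional.

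A set $F$ of edges forms a \emph{subnetwork} with terminals $\partial F\cup(S\cap V(F))$.

\begin{lemma}\label{lem:glue}
Let the edges be partitioned into subnetworks $F_1,\dots,F_m$ with terminal sets $S_1,\dots,S_m$, and let $M$ be an $S$-matching of type~$T$. Then $z\in Z(M)$ if and only if there is a vector $\bar z$ on $S_1\cup\dots\cup S_m$ with $z\preceq_T\bar z$ and $\bar z|_{S_i}\in Z(M\cap F_i)$ for all~$i$.
\end{lemma}
\begin{proof}
If $y$ witnesses $z\in Z(M)$, take its restriction as~$\bar z$. Conversely, let $y^i$ witness $\bar z|_{S_i}\in Z(M\cap F_i)$. Set $y_v=y^i_v$ if $M\cap F_i$ covers~$v$, and $y_v=\bar z_v$ if $M$ does not cover~$v$. Then $y(e)=y^i(e)$ for $e\in M\cap F_i$. If $v\in V(F_j)$ is not covered by $M\cap F_j$, then $y_v\ge\bar z_v\ge y^j_v$. Hence $y(e)\ge y^j(e)$ for all $e\in F_j$. So $y$ fits~$M$, and $z\preceq_T\bar z\preceq_Ty$.
\end{proof}

In particular, representative families of the parts yield a representative family of the whole: take all $S$-matchings that are unions of one member for each part. We first bound the effect of joining blocks.

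\begin{lemma}\label{lem:blocks}
Fix $b\ge2$, and consider a network on a graph $G$ with at most $n$ edges and at most $b$ terminals. Suppose that every network on a single block of~$G$, with arbitrary half-edges, at most $n$ edges in total, and at most $b$ terminals, has a representative family of size at most~$\rho$. Then the given network has one of size $(n\rho)^{O(1)}$.
\end{lemma}
\begin{proof}
With at most one terminal, the zones of each type are nested, so one matching per type suffices. Components without terminals therefore contribute a factor of at most one, and there are at most $b$ other components. So we may assume that $G$ is connected.

A subnetwork with a single terminal $v$ has $U_{\{v\}}=\{z\mid z\le\beta\}$ and $U_\emptyset=\{z\mid z\ge\alpha\}$ for some $\alpha,\beta\in\R\cup\{\pm\infty\}$. By Lemma~\ref{lem:glue}, we may replace it by a half-edge at $v$ with these bounds. Do this repeatedly for each leaf block, including its half-edges, that has no terminal other than possibly its cut vertex. Afterwards the block tree has at most $b$ leaves. Assign each half-edge to a block containing its end.

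Now split the graph at the cut vertices that are terminals or lie in at least three blocks. Also split off each block that has at least three cut vertices or contains a terminal that is not a cut vertex. This gives $O(b)$ subnetworks. Each is a single block with at most $b$ terminals, or a chain of blocks with one terminal at each end. It remains to bound the families for chains.

Split a chain with terminals $u,v$ at an inner cut vertex~$x$, and let the two parts have representative families of sizes $\rho_1$ and~$\rho_2$. Fix a type for each part such that exactly one of the two types contains~$x$. For $\lambda\in\R$ and a member $M$ of the first family with the chosen type, consider the section
\[
\{z_u\mid (z_u,\lambda)\in Z(M)\}.
\]
It is empty, all of~$\R$, or a closed half-line whose direction is determined by the type. So for each $\lambda$ these sections are nested, and some member has a largest one.

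The endpoint of a section is a function of $\lambda$ with $O(1)$ pieces, each of which is infinite or affine with slope in $\{-1,0,1\}$. The breakpoints of all members divide $\R$ into $O(\rho_1)$ intervals, including single points. On each interval, a best endpoint is attained by at most three members, one for each slope. So we can choose a best member that changes only $O(\rho_1)$ times as $\lambda$ increases. The same holds for the second part. Hence only $O(\rho_1+\rho_2)$ pairs of best members occur. By Lemma~\ref{lem:glue} with $\lambda=\bar z_x$, the unions of these pairs, over all choices of types, form a representative family.

Thus the chain has a representative family of size at most $C(\rho_1+\rho_2)$ for an absolute constant~$C$. Splitting recursively in the middle gives the bound $(2C)^{\lceil\log_2n\rceil}\rho$.
\end{proof}

The next lemma provides the algorithm. We will also use it as a counting tool.

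\begin{lemma}\label{lem:alg}
Fix $w$. Consider a network without terminals, with at most $n$ edges and a given decomposition of width at most $w$ and depth $O(\log n)$. Suppose that the subnetwork at each node has a representative family of size at most~$\rho$. Then a deterministic algorithm, which need not know~$\rho$, finds in $(n\rho)^{O(1)}$ steps a perfect matching that admits a fitting vector, or reports that there is none.

The algorithm accesses the finite bounds only by asking for signs of integer linear combinations of them. It does so in $O(\log n)$ rounds, and the questions of each round are determined by the answers in earlier rounds.
\end{lemma}
\begin{proof}
From the leaves to the root, we compute for each node and each type $T$ a list of $O(\rho^w)$ difference polyhedra whose union is~$U_T$. This is trivial at the leaves. At an inner node, consider all pairs of types of the children that combine to~$T$, and all pairs $P_1,P_2$ of polyhedra listed for them. Form the difference polyhedra
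\begin{equation}\label{eq:pair}
\{z\mid z\preceq_T\bar z,\ \bar z|_{S_1}\in P_1,\ \bar z|_{S_2}\in P_2\text{ for some }\bar z\}.
\end{equation}
There are $O(\rho^{2w})$ of them, each is empty or full-dimensional, and their union is $U_T$ by Lemma~\ref{lem:glue}.

We have to shorten this list. If the node has no terminals, this is trivial. Otherwise, form the arrangement of all hyperplanes defining the non-empty polyhedra. Each open cell lies inside $U_T$ or is disjoint from it, and $U_T$ is the union of the closures of the inside cells. Call a hyperplane \emph{essential} if it contains a common facet of an inside and an outside cell. Now consider the coarser arrangement of the essential hyperplanes. The fine cells within one coarse cell are connected through facets on non-essential hyperplanes, so they are all inside or all outside. Hence $U_T$ is a union of closures of coarse cells, and these form the new list.

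An essential hyperplane contains a relatively open piece of the boundary of~$U_T$. By assumption, $U_T$ is a union of at most $\rho$ zones, so its boundary lies in $O(\rho)$ hyperplanes. Thus only $O(\rho)$ hyperplanes are essential, and the new list has length $O(\rho^w)$.

If $U_\emptyset$ is empty at the root, there is no solution. Otherwise we go back down. Given a node, a type~$T$, and a point $z\in U_T$, we select a polyhedron~\eqref{eq:pair} containing~$z$. We compute a corresponding $\bar z$ by shortest paths, and we pass the two types and the restrictions of $\bar z$ to the children. At a leaf, the type determines whether the edge is chosen. By Lemma~\ref{lem:glue} and induction, the chosen edges form a perfect matching with a non-empty zone.

All computations at a node, including the enumeration of cells, consist of $\rho^{O(1)}$ operations on systems of strict and non-strict difference inequalities in $O(w)$ variables. These operations are feasibility tests, projections, and shortest path computations. Their outcomes are determined by the signs of all signed sums of a bounded number of the constants present at the node. So each node needs $O(1)$ rounds of $\rho^{O(1)}$ questions, and nodes of equal depth can be handled in the same rounds. The coefficients of the linear combinations grow by a constant factor per level, so they have $O(\log n)$ bits.
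\end{proof}

For each $t$, let $w_t$ be a constant such that graphs of 2-treedepth at most $t$ have decompositions of width at most $w_t$ and depth $O(\log n)$.

\begin{lemma}\label{lem:apex}
Fix $t$ and $b$. Suppose that all networks of 2-treedepth at most~$t$, with at most $n$ edges and at most $w_t$ terminals, have representative families of size at most~$\rho$. Consider a network on a graph $G$ with at most $n$ edges, at most $b$ terminals, and a vertex $a$ such that $\td(G-a)\le t$. Then it has a representative family of size $(n\rho)^{O(\log n)}$.
\end{lemma}
\begin{proof}
Let $A=S\cup\{a\}$. There are at most $(n+1)^{b+1}$ possibilities for the set $M_A$ of edges of an $S$-matching that meet~$A$. Fix one of them.

For $\lambda\in\R^A$, define a network $\mathcal N_\lambda$ on $G-A$ without terminals as follows. Drop the edges with all ends in~$A$. Turn each edge $e=uv$ with $u\in A$ and $v\notin A$ into a half-edge at~$v$. Its bounds are $(\infty,\beta_e-\lambda_u)$ if $e\in M_A$, and $(\alpha_e-\lambda_u,-\infty)$ otherwise. The graph of $\mathcal N_\lambda$ and the positions of its infinite bounds do not depend on~$\lambda$, and its finite bounds are affine in~$\lambda$.

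Apply Lemma~\ref{lem:alg} to $\mathcal N_\lambda$ for every~$\lambda$, always with the same decomposition. Given the answers in earlier rounds, a round asks for the signs of $p=(n\rho)^{O(1)}$ fixed affine functions of~$\lambda$. These have at most $(2p+1)^{b+1}$ sign patterns, by the usual bound on the number of faces of a hyperplane arrangement. As there are $O(\log n)$ rounds, the algorithm has only $(n\rho)^{O(\log n)}$ different outputs as $\lambda$ ranges over~$\R^A$. Each output matching, together with~$M_A$, forms an $S$-matching. We collect these for all choices of~$M_A$.

To see that this family is representative, let $y$ fit an $S$-matching~$M$. Take the corresponding $M_A$ and $\lambda=y|_A$. Then $\mathcal N_\lambda$ has a solution, so the algorithm produces a member $M'$ of our family. It has the same type as~$M$. A vector fitting the output, extended by~$\lambda$, fits~$M'$, because the conditions on the dropped edges are the same as for~$M$. This vector agrees with $y$ on~$S$. So every point of $Z(M)$ witnessed by $y$ lies in~$Z(M')$.
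\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We show by induction on $t$ that, for every fixed~$b$, networks of 2-treedepth at most $t$ with at most $n$ edges and $b$ terminals have representative families of size $2^{O(\log^tn)}$. For $t=1$, there are only half-edges, and one matching per type suffices. For $t>1$, each block has a vertex whose deletion leaves 2-treedepth at most $t-1$. The induction hypothesis for $w_{t-1}$ terminals and Lemma~\ref{lem:apex} give the bound for blocks. Lemma~\ref{lem:blocks} extends it to the whole network. The theorem now follows from Lemmas~\ref{lem:dual} and~\ref{lem:alg}.
\end{proof}

\subsection{A Quasi-Polynomial Lower Bound}\label{sec:lower}

We next show that the power of $\log n$ in Theorem~\ref{thm:upper} has to grow linearly with~$t$.

\begin{theorem}\label{thm:lower}
Let $h\ge2$ be a fixed integer. Unless ETH fails, neither \rp{\perBM} nor \rp{\maxBM} can be solved in time $2^{o(\log^hN)}$ on graphs of 2-treedepth at most $4h+8$.
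\end{theorem}

We store a truth assignment of $m^h$ variables in the digits of one number, and we manipulate these digits by a difference system of size~$2^{O(m)}$. Only increasing maps can be passed along a chain of blocks. However, we may apply them to a value $y$ or to its distance $y-\lambda$ from a stored value. Alternating between the two gives access to all digits.

Let $\varphi$ be a strictly increasing function on a set $\dom\varphi\subseteq\R$. A \emph{gadget} for $\varphi$ is a difference system with an \emph{input} variable~$u$, an \emph{output} variable~$v$, and a \emph{reference} variable~$g$, such that values of $u,v,g$ extend to a solution if and only if
\begin{equation}\label{eq:gadget}
x\le u-g\quad\text{and}\quad v-g\le\varphi(x)\qquad\text{for some }x\in\dom\varphi.
\end{equation}
We also require that its links avoid $u^-$ and~$v^+$. The \emph{core} of the gadget is its graph $G(H)$ without the six vertices $u^\pm,v^\pm,g^\pm$.

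Let $m\ge2$, $\Gamma=2^{h+1}$, and $q=10\Gamma$. For $0\le j\le h$, a \emph{pair of level $j$} consists of vectors $a,b\in\Q^J$, where $J$ is a set of $m^j$ consecutive positive integers, such that
\[
a_ib_i>0\quad\text{and}\quad 2^jq^i\le|a_i|,|b_i|\le\Gamma q^i\qquad\text{for all }i\in J.
\]
For such a pair, define
\[
\varphi_{a,b}(a\cdot\xi+\varepsilon)=b\cdot\xi+\varepsilon\qquad\text{for }\xi\in\{0,1\}^J\text{ and }|\varepsilon|\le\tfrac14q^{\min J}.
\]
Its domain consists of one interval for each~$\xi$. Note that
\begin{equation}\label{eq:tail}
\sum_{1\le i'<i}\Gamma q^{i'}\le\tfrac15q^i.
\end{equation}
If $i$ is the largest index at which $\xi$ and $\xi'$ differ, then $|a\cdot(\xi-\xi')|\ge\frac45q^i$, and the sign of $a\cdot(\xi-\xi')$ is that of $a_i(\xi_i-\xi'_i)$. The same holds for~$b$. So the intervals are at distance at least $\frac3{10}q$ from each other, $\varphi_{a,b}$ is well defined and strictly increasing, and its inverse is~$\varphi_{b,a}$.

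\begin{lemma}\label{lem:gadget}
For every pair $a,b$ of level~$j$, one can construct a gadget for $\varphi_{a,b}$ with $O(3^{(m+1)j})$ constraints whose core has 2-treedepth at most $4j+3$.
\end{lemma}
\begin{proof}
For $j=0$, the domain consists of two intervals. On each interval $[l,l']$, the function adds a constant~$\delta$, and \eqref{eq:gadget} holds with $x\in[l,l']$ exactly if
\[
g-u\le-l,\qquad v-u\le\delta,\qquad v-g\le l'+\delta.
\]
By distributivity, the disjunction of these two triples is equivalent to nine disjunctions of two inequalities. The core consists of nine disjoint hexagons and has 2-treedepth~$3$.

Now let $j\ge1$. Difference systems are invariant under translation, so we assume $g=0$ in the analysis. Split $J$ into intervals $J_1,\dots,J_m$ of equal size, in decreasing order of their indices. Write $a^t,b^t,\xi^t$ for the restrictions to~$J_t$, and let $p_t=\min J_t$.

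\emph{Steps.} Introduce a variable~$\lambda$. A \emph{step} is one of the partial maps
\[
P_t(f,f')\colon\ y\mapsto\varphi_{f,f'}(y),\qquad\qquad
R_t(f,f')\colon\ y\mapsto\lambda+\varphi_{f-a^t,\,f'-a^t}(y-\lambda),
\]
where $f,f'\in\Q^{J_t}$ and the subscripts of $\varphi$ form a pair of level $j-1$. By induction, each step has a gadget, with reference $g$ or~$\lambda$, respectively. For a sequence $\mathcal S$ of steps, let $\mathcal S^{-1}$ consist of the inverse steps in reverse order. Let $\mathcal E_0$ be the empty sequence and define, reading from left to right,
\[
\mathcal E_t=\bigl(\mathcal E_{t-1},\ P_t(a^t,\tfrac12a^t),\ \mathcal E_{t-1}^{-1},\ R_t(\tfrac12a^t,0),\ \mathcal E_{t-1}\bigr).
\]
This sequence has $3^t-1$ steps. Let $\mathcal W$ be the concatenation of the sequences $(\mathcal E_{t-1},\,P_t(a^t,b^t),\,\mathcal E_{t-1}^{-1})$ for $t=m,m-1,\dots,1$. All pairs used here have level $j-1$.

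\emph{Effect of the steps.} For $1\le s\le m$, call $\lambda$ \emph{$s$-valid} if $\lambda=\sum_{t\le s}a^t\cdot\xi^t+\varepsilon$ with binary $\xi^t$ and $|\varepsilon|\le\frac14q^{p_s}$. Every $\lambda$ is $0$-valid, with $\varepsilon=\lambda$. Being $m$-valid means $\lambda\in\dom\varphi_{a,b}$. For an $s$-valid~$\lambda$, write
\[
[f^1,\dots,f^s]=\sum_{t\le s}f^t\cdot\xi^t+\varepsilon,\qquad\text{where }f^t\in\{0,\tfrac12a^t,a^t,b^t\}.
\]
Let $y$ be such a number and $t\le s$. If $f^1,\dots,f^{t-1}$ are zero, then $y$ differs from $f^t\cdot\xi^t$ by at most $\frac14q^{p_t}$. Indeed, the difference is $\varepsilon$ for $t=s$, and for $t<s$ it is at most $\frac15q^{p_t}+\frac14q^{p_t-1}$ by~\eqref{eq:tail}. So $P_t(f^t,f')$ is defined at~$y$, and it replaces the entry $f^t$ by~$f'$.

Similarly, if $(f^1,\dots,f^{t-1})=(a^1,\dots,a^{t-1})$, then $y-\lambda$ differs from $(f^t-a^t)\cdot\xi^t$ by at most $\frac15q^{p_t}$, since $|f_i-a_i|\le\Gamma q^i$ for all~$i$. In this case, $R_t(f^t,f')$ is defined at $y$ and replaces $f^t$ by~$f'$.

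By induction on $t\le s$, the sequence $\mathcal E_t$ changes the first $t$ entries from $a^1,\dots,a^t$ to zero and leaves the others unchanged, and $\mathcal E_t^{-1}$ reverses this. We obtain two facts.
\begin{enumerate}
\item[(i)] If $\lambda$ is $m$-valid, then $\mathcal E_m$ is defined at~$\lambda$, and $\mathcal W$ maps $\lambda$ to $\varphi_{a,b}(\lambda)$.
\item[(ii)] If $\mathcal E_m$ is defined at~$\lambda$, then $\lambda$ is $m$-valid.
\end{enumerate}
For~(ii), suppose that $\lambda$ is $(s-1)$-valid with remainder~$\varepsilon$. The sequence $\mathcal E_m$ starts with $\mathcal E_{s-1}$, which maps $\lambda$ to~$\varepsilon$, followed by $P_s(a^s,\frac12a^s)$. So $\varepsilon$ lies in the domain of this step, which means that $\lambda$ is $s$-valid.

\emph{The gadget.} Let $\psi_1,\dots,\psi_L$ be the steps of $(\mathcal E_m,\mathcal E_m^{-1},\mathcal W)$, and let $r=3^m-1$. Then $L\le3^{m+1}$. Introduce variables $y_0,\dots,y_L$ and, for each~$i$, a fresh gadget for $\psi_i$ with input $y_{i-1}$ and output~$y_i$. Add the inequalities
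\[
\lambda\le u,\qquad y_0\le\lambda,\qquad \lambda\le y_{2r},\qquad v\le y_L.
\]
If \eqref{eq:gadget} holds, we obtain a solution by setting $\lambda=y_0=x$ and applying all steps exactly, using~(i).

For the converse, we claim that the gadgets of any sequence $\psi_1,\dots,\psi_r,\psi_r^{-1},\dots,\psi_1^{-1}$ force $y_{2r}\le y_0$, with equality only if $\psi_r\circ\dots\circ\psi_1$ is defined at~$y_0$. This is trivial for $r=0$. Otherwise, the first and the last gadget provide $x\le y_0$ with $y_1\le\psi_1(x)$, and $x'\le y_{2r-1}$ with $y_{2r}\le\psi_1^{-1}(x')$. By induction, $y_{2r-1}\le y_1$. Hence $x'\le\psi_1(x)$ and $y_{2r}\le x\le y_0$. As $\psi_1$ is strictly increasing, equality forces $x=y_0$ and $y_{2r-1}=y_1=\psi_1(y_0)$. The claim follows by induction.

In every solution, we therefore have $y_0=\lambda=y_{2r}$, and $\mathcal E_m$ is defined at~$\lambda$. By~(ii), $\lambda\in\dom\varphi_{a,b}$. By~(i) and the monotonicity of the steps, $v\le y_L\le\varphi_{a,b}(\lambda)$. So \eqref{eq:gadget} holds with $x=\lambda$.

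The number of constraints follows from $L\le3^{m+1}$. After deleting $\lambda^+$ and $\lambda^-$ from the core, every edge $y_i^-y_i^+$ is a bridge. Every other block lies in the core of the $i$-th smaller gadget together with $y_{i-1}^+$ and~$y_i^-$, for some~$i$. So the 2-treedepth increases by at most four.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a \textsc{3-Sat} formula with $D$ variables and $O(D^3)$ clauses. By adding unused variables, which increases $D$ by at most a constant factor, we may assume $D=m^h$. For each clause~$C$, choose $e^C\in\{-1,0,1\}^D$ and an integer $\theta_C$ such that $e^C\cdot\xi-\theta_C$ is the number of true literals of $C$ under~$\xi$, minus one. Set $a_i=3\cdot2^{h-1}q^i$ for $i=1,\dots,D$. Then $a$ and $a+e^C$ form a pair of level~$h$.

Introduce variables $g$ and~$z$. For each clause~$C$, add a gadget for $\varphi_{a,a+e^C}$ with input~$z$, reference~$g$, and a new output~$v_C$, together with the inequality $z-v_C\le-\theta_C$. We may again assume $g=0$.

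A satisfying assignment $\xi$ gives a solution with $z=a\cdot\xi$ and $v_C=z+e^C\cdot\xi$. Conversely, a solution provides for each clause a point $x_C$ in the interval of some~$\xi^C$ such that
\[
x_C\le z\le v_C-\theta_C\le x_C+e^C\cdot\xi^C-\theta_C.
\]
So $\xi^C$ satisfies~$C$, and $z-2\le x_C\le z$. Different intervals are more than $2$ apart. Hence all $\xi^C$ coincide, and the formula is satisfiable.

After deleting $g^\pm$ and $z^\pm$ from the graph, each block is a bridge or lies in one core together with the corresponding vertex~$v_C^-$. So the 2-treedepth is at most $4h+8$. All numbers have $O(D)$ bits, so the instance has length $N=2^{O(m)}$ and can be constructed within the same time bound. An algorithm with running time $2^{o(\log^hN)}$ would decide the formula in time $2^{o(m^h)}=2^{o(D)}$. Lemma~\ref{lem:pendant} gives the statement for \maxBM.
\end{proof}

\subsection{Non-Bipartite Setting}\label{sec:nonbip}

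In Lemma~\ref{lem:apex}, all effects of a deleted vertex were captured by one dual variable. We now show that no other argument can extend Theorem~\ref{thm:upper} to general graphs, unless all of \np{} has quasi-polynomial algorithms. The reason is that an alternating cycle can enter a vertex through only one link. This allows a single bridge to transmit two numbers.

\begin{theorem}\label{thm:nonbip}
\textsc{3-Sat} with $D$ variables reduces in time $2^{O(\log^2D)}$ to \rp{\perM}, and to \rp{\maxM}, on graphs of 2-treedepth at most~$30$.
\end{theorem}
\begin{proof}
We construct a switching graph with a special edge $st\in M_0$. Let $D$ be a power of two, and identify $\xi\in\{0,1\}^D$ with the integer $\sum_{i=0}^{D-1}2^i\xi_i$. Let $Q$ be the cube $\{0,1\}^D$ or a subset obtained by fixing one bit. We recursively define a \emph{piece} for~$Q$. All pieces share the vertices $s$ and~$t$.

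\emph{Pieces.} The piece has a \emph{root}~$r$, an edge $rr'\in M_0$, and two \emph{tracks}, one from $s$ to~$r'$ and one from $t$ to~$r'$. Each track is an alternating path that starts and ends with a link and has one link for each bit. If bit $i$ is fixed to~$\gamma$, its links have length $\gamma2^i$ on the $s$-track and $-\gamma2^i$ on the $t$-track. If bit $i$ is free, they have lengths $2^i$ and~$0$, respectively. In this case we add parallel \emph{shortcuts}, of length $0$ on the $s$-track and $-2^i$ on the $t$-track.

If $D=1$ and the bit is free, the two shortcuts form a switch. If $D>1$, we add two pieces for $\{0,1\}^{D/2}$, called \emph{generators}, one for each half of the bits. For each free bit $i$ and each $\gamma\in\{0,1\}$, we also add a \emph{tester}. This is a piece for the half containing~$i$, with bit $i$ fixed to~$\gamma$. Its root is joined to the root of the generator for that half by a \emph{test link} $(i,\gamma)$ of length zero. The test link $(i,1)$ forms a switch with the shortcut of bit $i$ on the $s$-track, and $(i,0)$ forms a switch with the shortcut on the $t$-track.

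For a setting, let $\sigma$ and $\tau$ be the lengths of the $s$-track and the $t$-track of a piece, using the shortest remaining link for each bit. Without $s$ and~$t$, the switching graph is a forest apart from parallel links. So every alternating cycle contains~$st$. It runs along the $s$-track of some piece to its root, across one test link, and back along the $t$-track of another piece. Hence a setting is safe if and only if each remaining test link satisfies
\begin{equation}\label{eq:test}
\sigma_{\mathrm{generator}}+\tau_{\mathrm{tester}}\ge0\qquad\text{and}\qquad\sigma_{\mathrm{tester}}+\tau_{\mathrm{generator}}\ge0.
\end{equation}
We prove the following two properties of a piece for $Q$ by induction on~$D$.
\begin{enumerate}
\item[(i)] For each $\xi\in Q$, there is a safe setting with $(\sigma,\tau)=(\xi,-\xi)$.
\item[(ii)] For each safe setting, there is a $\xi\in Q$ with $\sigma\le\xi$ and $\tau\le-\xi$.
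\end{enumerate}
Both are clear for $D=1$. For~(i) with $D>1$, set the generators to the two halves of~$\xi$. Keep exactly the test links $(i,\xi_i)$, set their testers to the corresponding halves, and give the other testers any safe setting. Then \eqref{eq:test} holds with equality, and the tracks have the required lengths.

For~(ii), choose for each generator a vector $\eta$ as in~(ii). Suppose that a test link $(i,\gamma)$ at this generator remains, and let $\eta'$ be such a vector for its tester. Then \eqref{eq:test} gives $\eta-\eta'\ge0$ and $\eta'-\eta\ge0$. So bit $i$ of $\eta$ equals~$\gamma$. Define $\xi\in Q$ by taking its free bits from the generators. The shortcut of bit $i$ on the $s$-track is deleted only if the test link $(i,1)$ remains, and then $\xi_i=1$. Hence $\sigma\le\xi$. In the same way, the shortcut on the $t$-track is deleted only if $\xi_i=0$, so $\tau\le-\xi$.

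\emph{The reduction.} Given a formula with $D$ variables, take one generator for $\{0,1\}^D$. For each occurrence of a literal, add a tester for the assignments that make it true, with a test link to the root of the generator. For each clause, add a separate alternating cycle with three links of length~$-1$, and pair these links with the test links of its three literals.

A safe setting must delete a link of each clause cycle, so it keeps a test link for each clause. By the argument for~(ii), the vector of the generator then satisfies the formula. Conversely, given a satisfying assignment, keep exactly the test links of the true literals and apply~(i).

The size of a piece satisfies $S(D)\le(2D+2)\,S(D/2)+O(D)$, so the construction takes time $2^{O(\log^2D)}$.

It remains to bound the 2-treedepth of~$G(H)$. After deleting $s$ and~$t$, every edge $rr'$ is a bridge. Removing these bridges leaves one part for each piece and one part for the clauses. The part of a piece consists of its tracks, the hexagons of its own switches, and the roots of its generators and testers. After deleting the two generator roots, if present, its blocks have at most eight vertices. In the part for the clauses, deleting the generator root leaves components with at most $6+3\cdot6+3=27$ vertices. So the 2-treedepth is at most $2+1+27=30$. Lemmas~\ref{lem:switch} and~\ref{lem:pendant} complete the proof.
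\end{proof}

\section{Conclusion}\label{sec:conclusion}

Obtaining a prescribed response can be strictly easier than optimizing over all responses, under standard complexity assumptions. This happens on every level of the polynomial hierarchy, and on the first level it happens for matchings. Table~\ref{tab:overview} collects the results for matchings.

\begin{table}[htb]
\centering\small
\begin{tabular}{llll}\toprule
Excluded minor & Bilevel problem & Response, bipartite & Response, general\\\midrule
$1\times k$ grid & \p{} (Prop.~\ref{prop:path}) & \p & \p\\
$2\times k$ grid & \np-complete (Prop.~\ref{prop:Bhard}) & quasi-polynomial (Thm.~\ref{thm:upper}), & quasi-\np-hard\\
 & & not in \p{} under ETH (Thm.~\ref{thm:lower}) & (Thm.~\ref{thm:nonbip})\\
$r\times k$ grid, $r\ge3$ & \np-complete & \np-complete (Prop.~\ref{prop:RPhard}) & \np-complete\\\midrule
$K_4$ & \np-complete (Prop.~\ref{prop:Bhard}) & \p & \p{} (Prop.~\ref{prop:sp})\\\bottomrule
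\end{tabular}
\caption{Complexity for large fixed~$k$. The last row concerns perfect matchings; the other rows hold for both matching problems. Quasi-\np-hard means \np-hard under quasi-polynomial reductions.}
\label{tab:overview}
\end{table}

The lower bounds in Section~\ref{sec:matching} use weights of exponential magnitude. This cannot be avoided: all graph classes considered have bounded treewidth, so with polynomially bounded integer weights there are only polynomially many profiles, and the algorithm of Proposition~\ref{prop:path} applies.

Three questions remain open. We do not know whether the reduction in Theorem~\ref{thm:nonbip} can be made polynomial. Theorem~\ref{thm:main} covers excluded grids, and a classification for all minor-closed classes would require finer obstructions. Finally, it would be interesting to find a natural problem with the gap between $\Delta_2^\p$ and $\Sigma_2^\p$ from Theorem~\ref{thm:levels}.

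\begin{thebibliography}{99}\small

\bibitem{Barth} F.~Barth, S.~Funke, and C.~Proissl. An upper bound on the number of extreme shortest paths in arbitrary dimensions. In \emph{Proc.\ ESA}, 2022.

\bibitem{Bennett} C.~H. Bennett. Time/space trade-offs for reversible computation. \emph{SIAM J. Comput.}, 18, 1989.

\bibitem{BH} H.~L. Bodlaender and T.~Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. \emph{SIAM J. Comput.}, 27, 1998.

\bibitem{Source} C.~Buchheim, L.~Duer, E.~Ley, M.~Merkert, and K.~Muluk. Complexity of partitioned-items response problems: matchings and perfect matchings. arXiv:2607.09953, 2026.

\bibitem{BHH} C.~Buchheim, D.~Henke, and F.~Hommelsheim. On the complexity of the bilevel minimum spanning tree problem. \emph{Networks}, 80, 2022.

\bibitem{Caprara} A.~Caprara, M.~Carvalho, A.~Lodi, and G.~J. Woeginger. A study on the computational complexity of the bilevel knapsack problem. \emph{SIAM J. Optim.}, 24, 2014.

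\bibitem{Carstensen} P.~J. Carstensen. \emph{The complexity of some problems in parametric linear and combinatorial programming}. PhD thesis, University of Michigan, 1983.

\bibitem{Difference} K.~K. Dabrowski, P.~Jonsson, S.~Ordyniak, and G.~Osipov. Algorithms and complexity of difference logic. arXiv:2402.03273, 2024.

\bibitem{Fischer} D.~Fischer, K.~Muluk, and G.~J. Woeginger. A note on the complexity of the bilevel bottleneck assignment problem. \emph{4OR}, 20, 2022.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{GassnerKlinz} E.~Gassner and B.~Klinz. The computational complexity of bilevel assignment problems. \emph{4OR}, 7, 2009.

\bibitem{PartialInverse} C.~Gr\"une, D.~Henke, B.~Johannes, E.~Ley, M.~Merkert, J.~B. Orlin, and L.~Wulf. On the complexity of partial inverse problems. arXiv:2612.35701, 2026.

\bibitem{GOW} C.~Gr\"une, J.~B. Orlin, and L.~Wulf. Linear objective problems: a complexity framework for bilevel optimization. arXiv:2611.11375, 2026.

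\bibitem{Gusfield} D.~Gusfield. \emph{Sensitivity analysis for combinatorial optimization}. PhD thesis, University of California, Berkeley, 1980.

\bibitem{HenkeWulf} D.~Henke and L.~Wulf. On the complexity of the bilevel shortest path problem. arXiv:2412.21134.

\bibitem{Ladder} T.~Huynh, G.~Joret, P.~Micek, M.~T. Seweryn, and P.~Wollan. Excluding a ladder. \emph{Combinatorica}, 42, 2022. Numbering as in arXiv:2002.00496.

\bibitem{ETH} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{J. Comput. System Sci.}, 62, 2001.

\bibitem{Jeroslow} R.~G. Jeroslow. The polynomial hierarchy and a simple model for competitive analysis. \emph{Math. Program.}, 32, 1985.

\bibitem{Megiddo} N.~Megiddo. Applying parallel computation algorithms in the design of serial algorithms. \emph{J. ACM}, 30, 1983.

\bibitem{Mulmuley} K.~Mulmuley. Lower bounds in a parallel model without bit operations. \emph{SIAM J. Comput.}, 28, 1999.

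\bibitem{Muluk} K.~Muluk. On the complexity of bilevel independent set problem. arXiv:2605.25927, 2026.

\bibitem{RS} N.~Robertson and P.~D. Seymour. Graph minors.~X. Obstructions to tree-decomposition. \emph{J. Combin. Theory Ser.~B}, 52, 1991.

\end{thebibliography}
\end{document}
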